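\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Central Limit Theorems for Tame Riemannian\\ Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
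Stochastic subgradient descent on a nonsmooth tame function is known to approach the critical set. We determine the size and shape of its fluctuations around that set for almost every linear perturbation of the objective, on a Riemannian submanifold, with or without momentum. With constant stepsize $\alpha$, every stationary law carried by a fixed compact set lies within Wasserstein distance $o(\sqrt\alpha)$ of a mixture of explicit Gaussians with covariances proportional to $\alpha$. For finite sums the distance is $O(\alpha)$, which is optimal. With diminishing stepsizes, the last and the averaged iterates are asymptotically normal around whichever critical point is reached. We assume no convexity, Clarke regularity, ergodicity or lower bound on the noise, and the gradients may come from backpropagation. The proofs rest on a geometric theorem: a generic tame conservative field has a Lyapunov function with Lipschitz gradient whose rate of decrease is linear in the distance to the active manifolds and quadratic along them.
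\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\CM}\; F_v(x):=F(x)-\ip vx,\qquad F(x)=\BE[f(x,\xi)],
\end{equation}
where $\CM\subset\BR^d$ is a Riemannian submanifold and $F$ is locally Lipschitz and tame. Training a ReLU network with normalized weights is a typical instance. The vector $v\in\BR^d$, called the \emph{tilt}, may be arbitrarily small. A property is \emph{generic} if it holds for Lebesgue almost every $v$.

The algorithm is retracted SGD with a momentum parameter $\beta\in[0,1)$:
\begin{equation}\label{eq:sgd}
m_{k+1}=\beta P_{x_k}m_k+(1-\beta)\,g_v(x_k,\xi_{k+1}),\qquad x_{k+1}=R_{x_k}(-\alpha_km_{k+1}).
\end{equation}
Here $R$ is a retraction, $P_x$ is the projection onto $T_x\CM$, and $g_v$ is a generalized gradient of the tilted sample loss. Plain SGD is the case $\beta=0$.

Much is known about where the iterates of plain SGD go. In Euclidean space they approach the critical set, both for diminishing stepsizes \cite{BHSor,DDKL,BP} and for small constant ones \cite{BHS}. Convergence and rates for the deterministic method are studied in \cite{LS,CS}. Aspman, Kungurtsev and Roohi Seraji \cite{AKR} brought the stochastic theory to manifolds. Their experiments also suggested a finer law, which they did not prove: the long-run distribution looks Gaussian, with a variance that scales like the stepsize.

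For smooth objectives such laws are classical. See \cite{Pflug,DDB} for constant stepsizes, \cite{DJMS} for manifolds, and \cite{PJ} for averaged iterates. For nonsmooth problems, the closest result is that of Davis, Drusvyatskiy and Jiang \cite{DDJ}, which follows work of Duchi and Ruan \cite{DR}. It gives asymptotic normality of averaged iterates for diminishing stepsizes, near a solution that lies on an active manifold $S$. Its hypotheses include positivity of the Hessian along $S$ and an \emph{aiming condition}, which asks negative subgradients to point towards $S$.

Aiming is generic for Clarke regular tame functions \cite{DDJ2}, but ReLU losses need not be Clarke regular. Without regularity, the iterates can be attracted by critical points that are not local minimizers \cite{Li,LH}. Section~\ref{s:ex} gives a constant stepsize example in which this happens, and aiming fails, for an open set of tilts. A general limit theorem has to include such points.

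We prove that the Gaussian law holds generically, at critical points of every kind. For a stationary law $\rho$ with stepsize $\alpha$, it reads
\[
W_1\Big(\rho,\ \sum_{p\ \mathrm{critical}}q_p\,\CN(p,\alpha\Gamma_p)\Big)=
\begin{cases}o(\sqrt\alpha)&\text{under a second moment assumption,}\\ O(\alpha)&\text{for finite sums.}\end{cases}
\]
The $q_p$ are probability weights, and the matrices $\Gamma_p$ are explicit. To our knowledge, no central limit theorem for stationary laws was available for nonsmooth nonconvex tame objectives, even on $\BR^d$.

\subsection{Contributions}

\paragraph{Structure of the Geometric Theory}
We blow up a conservative field along a stratum and obtain a homogeneous conservative field on the normal space. Generically this field has no zero outside the origin. From this we build a function $U$ with Lipschitz gradient such that $\ip{\nabla U(x)}g\ge\dist(x,S)$ for every generalized gradient $g$ at $x$. Aiming is the special case in which $U$ is a multiple of $\dist(\cdot,S)^2$. Our $U$ may change sign, like the Lyapunov forms of hyperbolic dynamics \cite{Lew}, and this is why no regularity is needed. Theorem~\ref{th:lyap} joins these local functions into a global one.

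\paragraph{Structure of the Diminishing Stepsize Limit Theory}
Theorem~\ref{th:dim} gives Gaussian limits for the last and the averaged iterates, conditionally on the limit point. Where the hypotheses of \cite{DDJ} hold, the averaging statement is close to theirs. Elsewhere the usual contraction estimates are unavailable. We replace them by weighted estimates that use both the past and the future of the run.

\paragraph{Structure of the Constant Stepsize Limit Theory}
Theorem~\ref{th:const} couples the algorithm with a linear recursion driven by the same samples, and deduces the Wasserstein bounds. It is stated for long-run averages, so neither existence nor uniqueness of a stationary law is required.

\paragraph{Paper outline}
Section~\ref{s:back} fixes notation. Section~\ref{s:cons} contains the geometric results and Section~\ref{s:sa} the limit theorems. Two examples and a discussion follow. The proofs are in the Appendix.

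\section{Background on Tame Manifolds and Probability Measures}\label{s:back}
We fix an o-minimal structure on the real field and call its definable sets and maps \emph{tame}. We use monotonicity, definable choice, $C^r$ cell decomposition and dimension theory as presented in \cite{DM}.

The set $\CM\subset\BR^d$ is a tame embedded $C^\infty$ submanifold with the induced metric. A \emph{retraction} is a $C^2$ map $R:T\CM\to\CM$ with $R_x(0)=x$ and $\rd R_x(0)=\mathrm{Id}$. Throughout, $\CK\subset\CM$ is a fixed compact set. One takes $\CK=\CM$ when $\CM$ is compact, and otherwise exhausts $\CM$ by countably many such sets. In the same way, we fix $\varrho>0$ and consider tilts with $|v|<\varrho$.

We write $P_T$ for the orthogonal projection onto a subspace $T$, and $\nabla_S$ for the gradient along a submanifold $S$. The space $C^{1,1}_c$ consists of the compactly supported functions on $\BR^d$ with Lipschitz gradient.

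The distance $W_1(\rho,\rho')$ is the supremum of $\int\psi\,\rd(\rho-\rho')$ over $1$-Lipschitz functions $\psi$ on $\BR^d$. Gaussian laws $\CN(p,\Gamma)$ may be degenerate. An estimate $O_{\BP}$ or $o_{\BP}$ holds \emph{on an event} if it holds after multiplication by the indicator of that event. The letter $C$ denotes constants that may change from line to line.

\section{Lyapunov functions for tame conservative fields}\label{s:cons}

\subsection{Conservative fields and stratifications}

\begin{definition}[Conservative field, \cite{BP,AKR}]
Let $F:\CM\to\BR$ be locally Lipschitz. A locally bounded map $D:\CM\rightrightarrows T\CM$ with closed graph and nonempty values is \emph{conservative for $F$} if, for every absolutely continuous curve $\gamma$ and almost every $t$,
\[
(F\circ\gamma)'(t)=\ip g{\dot\gamma(t)}\qquad\text{for all }g\in D(\gamma(t)).
\]
\end{definition}

A conservative field equals $\{\nabla_{\CM}F\}$ almost everywhere. The Clarke subdifferential of a tame locally Lipschitz function is a tame conservative field, and so is the field produced by backpropagation through tame operations \cite{BP}.

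Fix a tame $F$ and a tame conservative field $D$ for $F$ with convex values. Put
\[
D_v(x)=D(x)-P_xv,\qquad \CZ=\{p\in\CK:0\in D_v(p)\}.
\]
It is convenient to extend these objects off $\CM$. Let $O\subset\BR^d$ be a tame open neighborhood of $\CK$ in which $\CM\cap O$ is closed, and on which the nearest point projection $\Pi$ onto $\CM$ is smooth. Extend $F$ to $O$ as $F\circ\Pi$, and set
\[
\bar D(x)=\begin{cases}\rd\Pi_x^*\,D(\Pi x),&x\notin\CM,\\ D(x)+\{u\perp T_x\CM:|u|\le\varrho\},&x\in\CM.\end{cases}
\]
An absolutely continuous curve is tangent to a submanifold at almost every time it spends there. Hence $\bar D$ is a tame conservative field for $F$ on $O$, with convex values. On $\CK$ we have $D_v\subset\bar D-v$, and these two fields contain $0$ at the same points.

The next lemma is known for the Clarke subdifferential \cite{BHS2,DDJ2}, with the same proof.

\begin{lemma}[Lipschitz projection formula]\label{le:verdier}
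There is a finite partition of $O$ into tame $C^4$ manifolds, called strata, which is compatible with $\CM$ and has the following property. The function $F$ is $C^4$ on each stratum $S$, and every point of $S$ has a neighborhood on which
\begin{equation}\label{eq:verdier}
|P_{T_yS}\,g-\nabla_SF(y)|\le C|x-y|\qquad(y\in S,\ x\in O,\ g\in\bar D(x)).
\end{equation}
One partition can be chosen to serve finitely many pairs $(F,D)$.
\end{lemma}

We fix such a partition.

\subsection{Tangent fields and nondegenerate tilts}

\begin{definition}[Tangent field]
Let $y$ lie in the stratum $S$, and let $N=(T_yS)^\perp\subset\BR^d$. For $z\in N$, put
\[
h_y(z)=\lim_{r\downarrow0}\frac{F(y+rz)-F(y)}r .
\]
Let $G_y^0(z)$ be the set of limits of sequences $P_Ng_j$, where
\[
g_j\in\bar D(y_j+r_jz_j),\qquad S\ni y_j\to y,\quad r_j\downarrow0,\quad \BR^d\ni z_j\to z .
\]
The \emph{tangent field} at $y$ is $G_y=\conv G^0_y$.
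\end{definition}

The limit $h_y$ exists by monotonicity, and it is Lipschitz and positively homogeneous. The field $G_y$ is bounded, has closed graph and nonempty values, and satisfies $G_y(tz)=G_y(z)$ for $t>0$. Both objects are tame jointly in $(y,z)$. The following lemma is related to Schechtman's theorem on limits of gradients in definable families \cite{Sch}.

\begin{lemma}\label{le:tangent}
The field $G_y$ is conservative for $h_y$ on $N$. The set $\bigcup_{z\ne0}G_y(z)$ is Lebesgue null in $N$.
\end{lemma}

For $p\in\CZ$, let $S_p$ be its stratum, with tangent space $T_p$ and normal space $N_p$ at $p$. By \eqref{eq:verdier}, $p$ is a critical point of the smooth function $F_v|_{S_p}$. Let $H_p:T_p\to T_p$ be its Hessian there.

\begin{definition}
The tilt $v$ is \emph{nondegenerate} if every $p\in\CZ$ satisfies:
\begin{enumerate}
\item[(N1)] $H_p$ is invertible;
\item[(N2)] $P_{N_p}v\notin G_p(z)$ for every $z\in N_p\setminus\{0\}$.
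\end{enumerate}
\end{definition}

Neither condition involves a sign. The next statement is a version, for conservative fields, of the generic existence of active manifolds \cite{DIL}.

\begin{proposition}\label{pr:generic}
Almost every tilt is nondegenerate. For every nondegenerate tilt, $\CZ$ is finite.
\end{proposition}

We measure the distance to criticality by
\[
\phi(x)=\min\Big\{1,\ \min_{p\in\CZ}\big(|x-p|^2+\dist(x,S_p)\big)\Big\}.
\]

\begin{theorem}[Lyapunov function]\label{th:lyap}
Let $v$ be nondegenerate.
\begin{enumerate}
\item For each $p\in\CZ$ there is $U_p\in C_c^{1,1}$ such that, near $p$, both $U_p$ and $\nabla U_p$ vanish on $S_p$, and
\[
\ip{\nabla U_p(x)}g\ge\dist(x,S_p)\qquad\text{for all }g\in D_v(x).
\]
\item There is $V\in C^{1,1}_c$ with $\nabla V=0$ on $\CZ$ and
\[
\ip{\nabla V(x)}g\ge\phi(x)\qquad\text{for all }x\in\CK,\ g\in D_v(x).
\]
\end{enumerate}
\end{theorem}

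\section{Fluctuations of Stochastic Approximation on a Manifold}\label{s:sa}

\subsection{Standing assumptions and the limiting covariances}
The samples $\xi_1,\xi_2,\dots$ are independent, with law $\mu$ on a space $\Xi$. They are independent of $(x_0,m_0)$, and $\BE|m_0|^2<\infty$. In \eqref{eq:sgd} we use $g_v(x,s)=g(x,s)-P_xv$, where $g$ satisfies the following.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item Each $f(\cdot,s)$ has a conservative field $D_s$, and $g(x,s)\in D_s(x)$. Both $g$ and $(x,s)\mapsto D_s(x)$ are jointly measurable.
\item There is $\kappa\in L^2(\mu)$ with $|g(x,s)|\le\kappa(s)$ for all $x$ in a neighborhood of $\CK$.
\item $F$ and $D$ are as in Section~\ref{s:cons}. We have $\int g(x,s)\mu(\rd s)\in D(x)$ on a dense Borel set $\CX\subset\CM$ which almost surely contains the iterates.
\end{enumerate}
\end{assumption}

We speak of a \emph{finite sum} when $\Xi$ is finite and all $f(\cdot,s)$ and $D_s$ are tame. This covers minibatch backpropagation on a finite data set. Item 3 then holds with $D=\sum_s\mu(s)\conv D_s$ and $\CX=\CM$. In this case we choose the partition of Lemma~\ref{le:verdier} to serve all the sample losses as well.

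Item 3 also holds in the setting of \cite{BHS,AKR}, when $F$ is tame and the iterates have densities. There the mean of $g$ is the gradient of $F$ almost everywhere, and $D$ can be the Clarke subdifferential.

We call a nondegenerate tilt \emph{admissible} if every $p\in\CZ$ also satisfies:
\begin{enumerate}
\item[(N3)] $P_{T_p}D_s(p)$ is a single point for $\mu$-almost every $s$.
\end{enumerate}

\begin{proposition}\label{pr:adm}
Under Assumption~\ref{as}, almost every tilt is admissible.
\end{proposition}

For $p\in\CZ$, let $P_+$ and $P_-$ be the spectral projections of $H_p$ for its positive and negative eigenvalues. Define
\[
\zeta_p(s)=P_{T_p}g_v(p,s),\qquad \Sigma_p=\int\zeta_p\zeta_p^\top\rd\mu,\qquad
\Gamma_p=\int_0^\infty e^{-tH_p}P_+\Sigma_pP_+e^{-tH_p}\,\rd t .
\]
The \emph{linear model} at $p$ is the recursion
\begin{equation}\label{eq:linear}
L^p_0=0,\qquad L^p_{k+1}=(I-\alpha_kH_p)L^p_k-\alpha_kP_+\zeta_p(\xi_{k+1}).
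\end{equation}
These objects depend neither on the retraction nor on $\beta$. Curvature enters them only through the Hessian $H_p$.

\subsection{Fluctuations on a Manifold -- Diminishing Stepsize}
Let $\bar x_n=\frac1n\sum_{k<n}x_k$, computed in $\BR^d$.

\begin{theorem}[Central limit theorem -- diminishing stepsize]\label{th:dim}
Let Assumption~\ref{as} hold and let $v$ be admissible. Take $\alpha_k=a(k+1)^{-\gamma}$ with $a>0$ and $1/2<\gamma<1$. Almost surely on the event that the run stays in $\CK$, the iterates converge to a point of $\CZ$.

Let $E_p$ be the event that the run stays in $\CK$ and converges to $p$. If $\BP(E_p)>0$, then $P_-\zeta_p=0$ almost everywhere, and
\begin{equation}\label{eq:influence}
\sqrt n\,(\bar x_n-p)=-\frac1{\sqrt n}\sum_{k=1}^nH_p^{-1}\zeta_p(\xi_k)+o_{\BP}(1)\qquad\text{on }E_p.
\end{equation}
Moreover, conditionally on $E_p$,
\[
\frac{x_n-p}{\sqrt{\alpha_n}}\Rightarrow\CN(0,\Gamma_p),\qquad \sqrt n\,(\bar x_n-p)\Rightarrow\CN(0,H_p^{-1}\Sigma_pH_p^{-1}).
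\]
\end{theorem}

For a finite sum, the implicit function theorem gives the same expansion \eqref{eq:influence} for the critical point near $p$ of the empirical risk restricted to $S_p$. Thus averaged SGD is asymptotically as accurate as an exact solver that is told the active manifold. The covariance is the one shown to be locally minimax in the settings of \cite{DR,DDJ}.

\subsection{Fluctuations on a Manifold -- Constant Stepsize}
Now let $\alpha_k=\alpha$. For a sequence of random vectors, write
\[
\Av(a_k)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\BE|a_k| .
\]
A \emph{long-run law} is a weak limit point of $\frac1n\sum_{k<n}\mathrm{Law}(x_k)$. Every run that stays in $\CK$ has one. The $x$-marginal of a stationary law of \eqref{eq:sgd} is a long-run law if it is carried by $\CK$. (In that case $\BE|m_0|^2<\infty$ follows from \eqref{eq:M} below.)

\begin{theorem}[Central limit theorem -- constant stepsize]\label{th:const}
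Let Assumption~\ref{as} hold and let $v$ be admissible. There are $C,\alpha_*>0$ and a function $\eps(\alpha)=o(\sqrt\alpha)$ such that the following statements hold for every $\alpha\le\alpha_*$ and every run that almost surely stays in $\CK$.
\begin{enumerate}
\item $\Av(\phi(x_k))\le C\alpha$.
\item If $p_k$ is a point of $\CZ$ nearest to $x_k$, then $\Av(x_k-p_k-L_k^{p_k})\le\eps(\alpha)$.
\item For every long-run law $\rho$ there is a probability vector $(q_p)_{p\in\CZ}$ with
\[
W_1\Big(\rho,\ \sum_{p\in\CZ}q_p\,\CN(p,\alpha\Gamma_p)\Big)\le\eps(\alpha).
\]
\end{enumerate}
For a finite sum one can take $\eps(\alpha)=C\alpha$.
\end{theorem}

Item 1 shows two scales. The fluctuations are $O(\sqrt\alpha)$ along the active manifold and only $O(\alpha)$ across it.

\section{Examples}\label{s:ex}
In both examples $\CM$ is a Euclidean space, $R_x(u)=x+u$, $\beta=0$, and $D$ is the Clarke subdifferential.

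\subsection{Optimality of the Rate}
Take $f(x)=|x|$ on $\BR$, with $g(0)=1$, $|v|<1$ and $x_0=0$. The only critical point is $0$, and its stratum is a point. The mixture in Theorem~\ref{th:const} is therefore $\delta_0$. Every step has length at least $(1-|v|)\alpha$, so $W_1(\rho,\delta_0)\ge(1-|v|)\alpha/2$. Hence the order $\alpha$ cannot be improved.

\subsection{A Trap That Is Not a Local Minimizer}
Choose a semialgebraic, Lipschitz, positively homogeneous function $h$ on $\BR^2$ with $h(-1,-1)<0$ and
\[
h(a,b)=a-b+\frac{b^2}{2a}\ \text{ near }(1,0),\qquad h(a,b)=b-a+\frac{a^2}{2b}\ \text{ near }(0,1).
\]
The map $z\mapsto z-\nabla h(z)$ exchanges $(1,0)$ and $(0,1)$. Its Jacobians at these points are $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$, whose product is zero. So the orbit of $(1,0)$ stays near this cycle even when every step is slightly perturbed.

Let $f(z,t,s)=h(z)+t^2/2+\ip s{(z,t)}$ on $\BR^2\times\BR$, with $s$ uniform on $\{-\delta,\delta\}^3$. Take $\delta$ and $v$ small and $\alpha<1$. By homogeneity, the run started at $(\alpha,0,0)$ satisfies $|z_k|\le2\alpha$ forever. Its long-run laws concentrate at $(0,0,v_3)$, from which $F_v$ decreases linearly in the direction $(-1,-1,0)$. Along that ray, negative subgradients point away from the $t$-axis, so aiming fails. Theorem~\ref{th:const} still applies for almost all these tilts, with $\Gamma_p=\mathrm{diag}(0,0,\delta^2/2)$.

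\section{Discussion and Conclusions}
For a generic tame problem, SGD fluctuates as if it were run on a smooth problem posed on the active manifold. This establishes the behavior observed in \cite{AKR}, also with momentum and at critical points that are not minimizers.

The results have limits. They do not cover exceptional tilts, where other scalings and limit laws can occur; compare \cite{ZMM,ZHCX}. In particular, they exclude untilted problems with continua of minimizers. The constants depend on the problem and on the tilt. We also do not determine the weights $q_p$, which under our assumptions can depend on the initial point. Adaptive preconditioners, as used in Adam, remain to be treated.

\section{Appendix: Proofs}

\subsection{Preliminary Results}

\begin{proof}[Proof of Lemma~\ref{le:verdier}]
The variational stratification theorem \cite{BP} gives a finite tame stratification such that $P_{T_xS}\bar D(x)=\{\nabla_SF(x)\}$ for $x\in S$. This identity passes to submanifolds of strata.

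By \cite{Loi}, the corresponding partition of the graph of $F$ has a tame $C^4$ refinement satisfying Verdier's condition. This means that, near a point of a stratum, a unit vector tangent to that stratum at $b$ is within $C|a-b|$ of the tangent space at $a$ of the stratum through $a$. Since $F$ is locally Lipschitz, the new strata are graphs of $C^4$ functions over $C^4$ manifolds.

For $g\in\bar D(x)$, the vector $(g,-1)$ is normal to the stratum through $(x,F(x))$. For a unit vector $e\in T_yS$, the vector $(e,\ip{\nabla_SF(y)}e)$ is within $C|x-y|$ of the tangent space of that stratum. Their inner product gives \eqref{eq:verdier}. Finally, \eqref{eq:verdier} passes to submanifolds of $S$, so it survives common refinements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:tangent}]
We use the following fact. If a tame family of functions $a_r(t)$ converges pointwise to $a(t)$ as $r\downarrow0$, then $a_r'(t)\to a'(t)$ for all but finitely many $t$. Otherwise cell decomposition would give a compact interval and $\delta>0$ such that, for all small $r$, the function $a_r-a$ is $C^1$ on that interval with $|a_r'-a'|>\delta$. Integration contradicts the pointwise convergence.

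Put $\Phi_r(y',z)=(F(y'+rz)-F(y'))/r$ for $y'\in S$ and $z\in\BR^d$. Along a $C^1$ curve $(y'(t),z(t))$, the chain rule gives, for almost every $t$ and all $g\in\bar D(y'+rz)$,
\begin{equation}\label{eq:blow}
\frac{\rd}{\rd t}\Phi_r(y',z)=\ip g{\dot z}+\frac1r\ip{g-\nabla_SF(y')}{\dot y'}.
\end{equation}
By \eqref{eq:verdier}, the last term is at most $C|z||\dot y'|$ in absolute value when $y'$ and $y'+rz$ are near $y$. Hence $\Phi_r$ is Lipschitz near $(y,z)$, uniformly for small $r$. It follows that $\Phi_r(y',z')\to h_y(z)$ as $(y',z',r)\to(y,z,0)$.

Let $z(t)$ be a tame $C^1$ curve in $N$, and let $g(t)\in G^0_y(z(t))$ be a tame selection. Consider the infimum of
\[
|y'-y|+|z'-z(t)|+|P_Ng'-g(t)|\qquad\text{over }y'\in S,\ z'\in\BR^d,\ g'\in\bar D(y'+rz').
\]
For each $t$ its lower limit as $r\downarrow0$ is zero, so by monotonicity its limit is zero. Choose tamely a triple $(y_r(t),z_r(t),g_r(t))$ that attains the infimum within $r$.

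Apply \eqref{eq:blow} to this triple and let $r\to0$ along a sequence. By the fact above, for almost every $t$ we have $\dot y_r\to0$ and $\dot z_r\to\dot z$, and the left side tends to $(h_y\circ z)'$. Since $g_r$ stays bounded and $\dot z\in N$, we obtain
\begin{equation}\label{eq:curve}
(h_y\circ z)'(t)=\ip{g(t)}{\dot z(t)}\qquad\text{for almost every }t.
\end{equation}

Now let $Q\subset N$ be a tame $C^1$ manifold on which $h_y$ is $C^1$. The identity
\begin{equation}\label{eq:proj}
P_{T_zQ}\,G_y^0(z)=\{\nabla_Qh_y(z)\}
\end{equation}
fails only on a subset of $Q$ of smaller dimension. Otherwise a continuous tame selection would violate it on an open piece of $Q$, and a short tame curve in that piece would violate \eqref{eq:curve}. By induction on dimension, $N$ has a finite partition into manifolds satisfying \eqref{eq:proj}. The identity passes to the convex hull $G_y$. An absolutely continuous curve is tangent to the piece containing it at almost every time, so $G_y$ is conservative for $h_y$.

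By \eqref{eq:proj}, the graph of $G_y$ has dimension at most $\dim N$. Project its part over $N\setminus\{0\}$ by $(z,g)\mapsto g$. Every nonempty fiber contains a ray, so the image has dimension less than $\dim N$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{pr:generic} and \ref{pr:adm}]
For a stratum $S\subset\CM$, define $\Theta(y,u)=\nabla_SF(y)+u$ on the normal bundle of $S$ in $\BR^d$. This is a $C^1$ map between manifolds of dimension $d$, so it maps null sets to null sets. If $p\in\CZ\cap S$, then $v=\Theta(p,P_{N_p}v)$.

The differential of $\Theta$ at this point is invertible exactly when $H_p$ is. Sard's theorem therefore gives (N1) for almost every $v$. The nondegenerate critical points of $F_v|_S$ form a discrete tame set, which is finite.

The pairs $(y,u)$ with $u\in\bigcup_{z\neq0}G_y(z)$ form a null set, by Lemma~\ref{le:tangent} and Fubini's theorem. This gives (N2) for almost every $v$.

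For each $s$, the field $y\mapsto P_{T_yS}D_s(y)$ is conservative for $f(\cdot,s)|_S$. It is thus single-valued almost everywhere on $S$. By Fubini's theorem, the points $y$ at which (N3) fails form a null subset of $S$. The part of the normal bundle above them is null, and so is its image under $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lyap}}
We need a smoothing lemma of the kind used in converse Lyapunov theory \cite{CLS,BS}.

\begin{lemma}\label{le:smooth}
Let $G$ be a locally bounded field with closed graph and nonempty convex values on an open subset of a Euclidean space. Let $h$ be locally Lipschitz there, and let $A\subset A'$ be compact subsets. Suppose that $(h\circ x)'\le-2a<0$ almost everywhere along every solution of $\dot x\in-G(x)$ in some neighborhood of $A$. Then for every $\eps>0$ there is a smooth function $W$ with
\[
|W-h|\le\eps\ \text{ on }A',\qquad \ip{\nabla W(x)}g\ge a\ \text{ for }x\in A,\ g\in G(x).
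\]
\end{lemma}

\begin{proof}
Let $B\supset A$ be open, with compact closure in the given neighborhood. A \emph{$\delta$-path} is a polygonal path in $B$ with the following property: each segment lies in an open ball of radius $\delta$ about some $x\in B$, and has a constant velocity in $-G(x)$.

Fix $\tau>0$. As $\delta\to0$, any sequence of $\delta$-paths of duration $\tau$ has a uniformly convergent subsequence. Its limit solves $\dot x\in-G(x)$, because $G$ has closed graph and convex values. Hence, for small $\delta$, every $\delta$-path of duration $\tau$ lowers $h$ by at least $a\tau$.

For $x\in B$, set
\[
W_0(x)=\sup\{h(\gamma(t))+at:\ t\ge0,\ \gamma:[0,t]\to B\text{ a $\delta$-path},\ \gamma(0)=x\}.
\]
Put $W_0=h$ outside $B$. Cutting a path into pieces of duration $\tau$ and a remainder gives $h\le W_0\le h+C\tau$. Small translates of a $\delta$-path are $\delta$-paths, so $W_0$ is lower semicontinuous on $B$, and hence measurable.

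Take $\delta$ smaller than the distance from $A$ to the complement of $B$. Let $x\in A$ and $g\in G(x)$. Adding an initial segment to a path shows that, for all small $t>0$,
\[
W_0(x')\ge W_0(x'-tg)+at\qquad\text{whenever }|x'-x|\le\delta/2 .
\]
Let $W$ be the convolution of $W_0$ with a smooth probability density supported in the ball of radius $\delta/2$. Then $W(x)\ge W(x-tg)+at$, which gives the gradient bound. The approximation holds once $\tau$ and $\delta$ are small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lyap}]
Fix $p\in\CZ$, and drop the index $p$ from $S,T,N,H$. If $N=\{0\}$, take $U_p=0$ and go to Step 3.

\emph{Step 1: the normal space.} Put $G=G_p-P_Nv$ and $h=h_p-\ip v\cdot$. By (N2), homogeneity and compactness, there are $c,\ell>0$ with $c\le|g|\le\ell$ for all $g\in G(z)$, $z\neq0$. By Lemma~\ref{le:tangent}, solutions of $\dot z\in-G(z)$ away from $0$ satisfy $(h\circ z)'=-|\dot z|^2\le-c^2$. Lemma~\ref{le:smooth}, with $A=A'=\{1\le|z|\le2\}$ and $a=c^2/2$, gives a function $W$.

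We restore homogeneity by averaging over scales, in the spirit of \cite{Rosier}. Let $\varphi$ be a smooth probability density supported in $(1,2)$, and put
\[
\tilde h(z)=|z|\int s^{-1}W(sz/|z|)\,\varphi(s)\,\rd s .
\]
For $|z|=1$, differentiation and an integration by parts give
\[
\nabla\tilde h(z)=\int\nabla W(sz)\varphi(s)\,\rd s+z\int W(sz)\Big(\frac{\varphi(s)}s+\varphi'(s)\Big)\rd s .
\]
The last integral vanishes if $W(sz)$ is replaced by $h(sz)=sh(z)$, so it is $O(\eps)$. Since $G(sz)=G(z)$, a small $\eps$ yields $\ip{\nabla\tilde h(z)}g\ge c^2/4$ for all $z\ne0$ and $g\in G(z)$.

Now set
\[
U=\tilde h\,\sigma,\qquad \sigma=\sqrt{\tilde h^2+\delta^2|z|^2},\qquad U(0)=0.
\]
This function is smooth off the origin and positively homogeneous of degree two, so its gradient is Lipschitz. For $z\neq0$ and $g\in G(z)$,
\[
\ip{\nabla U}g=\Big(\sigma+\frac{\tilde h^2}\sigma\Big)\ip{\nabla\tilde h}g+\delta^2\frac{\tilde h}\sigma\ip zg\ \ge\ \Big(\frac{c^2\delta}4-\ell\delta^2\Big)|z| .
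\]
Take $\delta$ small and multiply $U$ by a constant, so that $\ip{\nabla U(z)}g\ge2|z|$.

\emph{Step 2: transfer to a neighborhood of $p$.} Let $\pi$ be the nearest point projection onto $S$, which is $C^3$ near $p$. Define $U_p(x)=U(P_N(x-\pi(x)))$ near $p$, and cut it off. Near $p$, this function and its gradient vanish on $S$.

Let $x_j\to p$ with $r_j=\dist(x_j,S)>0$, and let $g_j\in\bar D(x_j)-v$. Along a subsequence, $(x_j-\pi(x_j))/r_j$ tends to a unit vector $z\in N$, and $g_j$ tends to some $g$. By the definition of the tangent field, $P_Ng\in G(z)$. The differential of $P_N(x-\pi(x))$ at $p$ is $P_N$, so
\[
\ip{\nabla U_p(x_j)}{g_j}/r_j\longrightarrow\ip{\nabla U(z)}{P_Ng}\ge2 .
\]
This proves item 1.

\emph{Step 3: the tangent directions.} Choose smooth cutoffs $\chi_p:\BR^d\to[0,1]$, equal to $1$ near $p$, with small disjoint supports. Put
\[
Y(x)=\chi_p(x)\,P_T(\pi(x)-p).
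\]
Near $p$ we have $\rd\pi_x=P_{T_{\pi(x)}S}+O(\dist(x,S))$. So \eqref{eq:verdier} gives $\rd Y_x\,g=P_T\nabla_SF_v(\pi(x))+O(\dist(x,S))$ for $g\in\bar D(x)-v$. Taylor's formula on $S$ then yields, near $p$,
\begin{equation}\label{eq:Y}
\rd Y_x\,g=HY(x)+O(\phi(x)),\qquad x-p=Y(x)+O(\phi(x)).
\end{equation}
Hence $V_p=U_p+\frac12\ip{H^{-1}Y}Y$ satisfies, near $p$,
\[
\ip{\nabla V_p(x)}g\ge\dist(x,S)+|Y(x)|^2-C|Y(x)|\phi(x)\ge\phi(x)/4 .
\]
With supports chosen disjoint, $V^0=4\sum_pV_p$ satisfies item 2 on an open neighborhood $\mathcal U$ of $\CZ$.

\emph{Step 4: gluing.} Fix $x^0\in\CK\setminus\CZ$. Choose a smooth function $b$, supported in a small ball about $x^0$ that misses $\CZ$, with two properties. First, $|\nabla b(x)|\le|g|/2$ for all $x$ and all $g\in\bar D(x)-v$. Second, $t_0=(F_v+b)(x^0)$ is not in the finite set $F_v(\CZ)$. Along solutions of $\dot x\in v-\bar D(x)$, the function $F_v+b$ has derivative at most $-|\dot x|^2/2$.

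Take $\eps>0$ with $3\eps<\dist(t_0,F_v(\CZ))$. The compact set $A=\CK\cap\{|F_v+b-t_0|\le3\eps\}$ misses $\CZ$. So Lemma~\ref{le:smooth} applies to $F_v+b$, with $A'=\CK$, and gives a function $W$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta'>0$ on $[t_0-\eps,t_0+\eps]$ and $\vartheta'=0$ outside $(t_0-2\eps,t_0+2\eps)$. Then
\[
\ip{\nabla(\vartheta\circ W)(x)}g\ge0\qquad(x\in\CK,\ g\in D_v(x)),
\]
with a positive lower bound near $x^0$. Also, $\vartheta\circ W$ is locally constant near $\CZ$.

By compactness, a finite sum of such functions has a positive lower bound of this kind on all of $\CK\setminus\mathcal U$. Add a large multiple of that sum to $V^0$, and cut off outside a neighborhood of $\CK$. This gives $V$.
\end{proof}

\subsection{Estimates Common to Both Stepsize Rules}
Enlarge $\kappa$ so that $|g_v|\le\kappa$. Let $\CF_k=\sigma(x_0,m_0,\xi_1,\dots,\xi_k)$ and $\bar g_v(x)=\int g_v(x,s)\mu(\rd s)$. The estimates of this subsection hold as long as the run has stayed in $\CK$. First,
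\begin{equation}\label{eq:M}
|m_k|\le M_k:=\beta^k|m_0|+(1-\beta)\sum_{j=1}^k\beta^{k-j}\kappa(\xi_j).
\end{equation}
Put $\Lambda_k=1+M_k^2+M_{k+1}^2$, so that $\sup_k\BE\Lambda_k<\infty$.

For $\psi\in C_c^{1,1}$, $x\in\CK$ and $u\in T_x\CM$, we have
\[
\psi(R_xu)=\psi(x)+\rd\psi_xu+O(|u|^2),\qquad \nabla_{\CM}\psi(R_xu)=\nabla_{\CM}\psi(x)+O(|u|).
\]
For $|u|\le1$ this is Taylor's formula, and for $|u|>1$ it follows from boundedness. We remove the momentum by the usual correction
\[
\psi_k=\psi(x_k)-\frac{\alpha_k\beta}{1-\beta}\,\rd\psi_{x_k}P_{x_k}m_k .
\]
This variable is $\CF_k$-measurable. Both stepsize rules satisfy $|\alpha_{k+1}-\alpha_k|\le C\alpha_k^2$, so substitution of \eqref{eq:sgd} gives
\begin{equation}\label{eq:step}
\begin{gathered}
\psi_{k+1}=\psi_k-\alpha_k\,\rd\psi_{x_k}g_v(x_k,\xi_{k+1})+O(\alpha_k^2\Lambda_k),\\
|\psi_k-\psi(x_k)|\le C\alpha_kM_k|\nabla\psi(x_k)|.
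\end{gathered}
\end{equation}

Fix $p\in\CZ$, and let $\chi=\chi_p$ and $Y$ be as in Step 3 above. By (N3), the closed graph of $D_s$ and dominated convergence,
\[
\rd Y_x\,g_v(x,\cdot)\to\zeta_p\quad\text{in }L^2(\mu)\qquad\text{as }x\to p.
\]
Letting $x\to p$ within $\CX$ and using \eqref{eq:Y}, we see that $\zeta_p$ has mean zero. For a finite sum, \eqref{eq:verdier} for the sample losses gives the stronger estimate $\rd Y_x\,g_v(x,s)=\zeta_p(s)+O(|x-p|)$.

Define
\[
e(x,s)=\rd Y_x\big(g_v(x,s)-\bar g_v(x)\big)-\chi(x)\zeta_p(s),\qquad\omega(x)=\int|e(x,s)|^2\mu(\rd s).
\]
Then $e(x,\cdot)$ has mean zero. The function $\omega$ is bounded on $\CK$, tends to $0$ at $p$, and vanishes near the other points of $\CZ$. Therefore, on $\CK$,
\begin{equation}\label{eq:omega}
\omega\le\delta+C_\delta\phi\ \text{ for every }\delta>0,\qquad\text{and}\qquad\omega\le C\phi\ \text{ for a finite sum}.
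\end{equation}

The first estimate in \eqref{eq:Y} holds on all of $\CK$, because $Y$ vanishes near $\CZ\setminus\{p\}$ and $\phi$ is bounded below away from $\CZ$. Applying \eqref{eq:step} to $Y$, we obtain
\begin{equation}\label{eq:rec}
\begin{gathered}
Y_{k+1}=(I-\alpha_kH)Y_k-\alpha_k\big(\chi(x_k)\zeta_{k+1}+e_{k+1}+r_k\big),\\
|r_k|\le C(\phi(x_k)+\alpha_k\Lambda_k),
\end{gathered}
\end{equation}
where $\zeta_{k+1}=\zeta_p(\xi_{k+1})$ and $e_{k+1}=e(x_k,\xi_{k+1})$. Below, $L_k=L_k^p$, and $\lambda>0$ is a lower bound for the absolute values of the eigenvalues of $H$.

\subsection{Proof of Theorem \ref{th:dim}}
Martingale increments that depend on the iterates are set to zero once the run leaves $\CK$. We use the standard stopping inequality for a square integrable martingale $J$ started at zero, with predictable quadratic variation $\langle J\rangle$:
\begin{equation}\label{eq:mart}
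\BP\big(\sup\nolimits_k|J_k|\ge b,\ \langle J\rangle_\infty\le b'\big)\le b'/b^2 .
\end{equation}

\emph{Step 1: convergence.} Sum \eqref{eq:step} for $V$ up to the exit time from $\CK$ and take expectations. Since $\sum\alpha_k^2\BE\Lambda_k<\infty$, we get $\sum\alpha_k\phi(x_k)<\infty$ almost surely when there is no exit. Some $p\in\CZ$ is then a limit point.

Let $\psi$ be a smooth function that equals $1$ near $p$ and is supported in a ball containing no other point of $\CZ$. Then $|\nabla\psi|\le C\phi$ on $\CK$. In \eqref{eq:step}, the conditional means and the remainders are absolutely summable, and the martingale converges. Thus $\psi_k$ converges. Since $\alpha_kM_k\to0$, the sequence $\psi(x_k)$ converges too, and its limit must be $1$. Using countably many such functions with shrinking supports, we get $x_k\to p$.

\emph{Step 2: weighted estimates.} Fix $p$ and write $E=E_p$. For a ball $B$ about $p$, let $E(j)=E\cap\{x_k\in B\text{ for all }k\ge j\}$. These events increase to $E$.

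\begin{lemma}\label{le:weights}
Let $\psi$ belong to $C_c^{1,1}$ up to an additive constant, let $\varphi\ge0$ be continuous, and let $\eps>0$. Suppose that, for $x\in B\cap\CK$ and $g\in D_v(x)$,
\[
\ip{\nabla\psi}g\ge\varphi,\qquad|\psi|+|\nabla\psi|^2\le\eps\varphi,\qquad|\nabla\psi|\le\eps .
\]
Let $(w_k)_{k\ge j}$ be summable positive numbers with $|w_k-w_{k-1}|\le\alpha_kw_k/(2\eps)$ for $k>j$. Put
\[
A=\sum_{k\ge j}w_k\alpha_k\varphi(x_k),\qquad b=w_j+\eps\sup_{k\ge j}w_k\alpha_k+\sum_{k\ge j}w_k\alpha_k^2 .
\]
Then $\BP(E(j)\cap\{A>tb\})\le C/t$ for all $t>0$. The constant $C$ does not depend on $\eps$, $B$, $j$ or $w$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:step} by $w_k$ and sum by parts. On $E(j)$, where $\psi_k$ is bounded, this gives
\[
A\le w_j\psi_j+\sum_{k>j}(w_k-w_{k-1})\psi_k+C\sum_{k\ge j}w_k\alpha_k^2\Lambda_k+J_\infty .
\]
Here $J$ is the martingale with increments $-w_k\alpha_k\,\rd\psi_{x_k}(g_v(x_k,\xi_{k+1})-\bar g_v(x_k))$, $k\ge j$.

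On $E(j)$ we have $|\psi_k|\le\eps\varphi(x_k)+C\eps\alpha_kM_k$. Consequently, on this event,
\[
A/2\le X+J_\infty,\qquad \langle J\rangle_\infty\le CbA,
\]
where $X=C(w_j\Lambda_j+\sum w_k\alpha_k^2\Lambda_k)$ has mean at most $Cb$.

The probability that $X>tb/4$ is at most $C/t$. If instead $X\le tb/4$ and $2^itb<A\le2^{i+1}tb$, then $J_\infty\ge2^{i-2}tb$ and $\langle J\rangle_\infty\le C2^{i+1}tb^2$. By \eqref{eq:mart}, this has probability at most $C2^{-i}/t$. Summing over $i\ge0$ proves the lemma.
\end{proof}

Let $\tau_n=\sum_{k<n}\alpha_k$. Since $\gamma<1$, we have $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$. For fixed $\theta>0$ and $j$, the weights $w_k=e^{-\theta|\tau_k-\tau_n|}$ therefore satisfy, as $n\to\infty$,
\[
w_j=o(\alpha_n),\qquad\sup_kw_k\alpha_k\sim\alpha_n,\qquad\sum_kw_k\alpha_k^2\sim2\alpha_n/\theta .
\]
They meet the condition of the lemma if $\theta\le1/(4\eps)$ and $j$ is large, uniformly in $n$. The same holds for the weights $\alpha_k^{-1}e^{-\theta(\tau_k-\tau_n)_+}$, for which $b=O(n^{1-\gamma})$.

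The pair $(\psi,\varphi)=(V-V(p),\phi)$ satisfies the hypotheses for some $\eps$ and $B$, because $\nabla V(p)=0$. Take $\theta\le\min(1/(4\eps),\lambda/2)$. The two families of weights give, on $E$,
\begin{equation}\label{eq:window}
\sum_ke^{-\theta|\tau_k-\tau_n|}\alpha_k\phi(x_k)=O_{\BP}(\alpha_n),\qquad\sum_{k<n}\phi(x_k)=O_{\BP}(n^{1-\gamma}).
\end{equation}
Here we used that the terms with $k<j$ are negligible and that $\BP(E\setminus E(j))\to0$. By Markov's inequality, \eqref{eq:window} also holds with $|r_k|$ in place of $\phi(x_k)$.

\emph{Step 3: the normal component.} The pair $(U_p,\dist(\cdot,S))$ satisfies the hypotheses for \emph{every} $\eps>0$, provided $B$ is small. Indeed, $|U_p|+|\nabla U_p|^2\le C\dist(\cdot,S)^2$ near $p$.

Use the first family of weights with $\theta=1/(4\eps)$. For large $n$ we have $b\le10\eps\alpha_n$, and $w_k\alpha_k\ge\alpha_n/2$ for $n\le k\le n+\alpha_n^{-1/2}$. Since $\eps$ is arbitrary,
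\[
\sum_{n\le k\le n+\alpha_n^{-1/2}}\dist(x_k,S)=o_{\BP}(1)\qquad\text{on }E.
\]
Fix $0<\delta<1$. The minimum of $\dist(x_k,S)$ over $n\le k\le n+\delta\alpha_n^{-1/2}$ is then $o_{\BP}(\sqrt{\alpha_n})$. The distance travelled during these steps is at most $C\sum\alpha_kM_{k+1}$, whose mean is at most $C\delta\sqrt{\alpha_n}$ for large $n$. Letting $\delta\to0$ gives
\begin{equation}\label{eq:normal}
\dist(x_n,S)=o_{\BP}(\sqrt{\alpha_n})\qquad\text{on }E.
\end{equation}

\emph{Step 4: the last iterate.} On $E$, solve \eqref{eq:rec} forward from time $0$ on the range of $P_+$. On the range of $P_-$, solve it backward from infinity, which is possible because $Y_k\to0$. In both cases, the coefficient with which the $k$-th forcing term enters $Y_n$ has norm at most $C\alpha_ke^{-\theta|\tau_k-\tau_n|}$.

By \eqref{eq:window}, the terms $r_k$ contribute $O_{\BP}(\alpha_n)$, and the initial value contributes less. The martingale differences $e_{k+1}+(\chi(x_k)-1)\zeta_{k+1}$ have conditional variances tending to zero on $E$. By \eqref{eq:mart}, they contribute $o_{\BP}(\sqrt{\alpha_n})$. Thus, on $E$,
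\begin{equation}\label{eq:split}
P_+Y_n=L_n+o_{\BP}(\sqrt{\alpha_n}),\qquad P_-Y_n=L_n^-+o_{\BP}(\sqrt{\alpha_n}),
\end{equation}
where, with inverses taken on the range of $P_-$,
\[
L_n^-=\sum_{k\ge n}\alpha_k\prod_{i=n}^k(I-\alpha_iH)^{-1}P_-\zeta_{k+1}.
\]

Both $L_n/\sqrt{\alpha_n}$ and $L_n^-/\sqrt{\alpha_n}$ are weighted sums of i.i.d.\ centered vectors of finite variance, and their largest weights tend to zero. By Lindeberg's theorem they converge in law to centered Gaussians. The limiting covariances are limits of Riemann sums, namely $\Gamma_p$ and $\int_0^\infty e^{tH}P_-\Sigma_pP_-e^{tH}\rd t$.

We next argue in the manner of \cite{BD}. Suppose that $P_-\zeta_p$ is not almost everywhere zero, so that the second Gaussian has no atoms. Since $L_n^-$ is independent of $Y_n$,
\[
\BP\big(|P_-Y_n-L_n^-|\le\delta\sqrt{\alpha_n}\big)\le\sup_u\BP\big(|u-L_n^-|\le\delta\sqrt{\alpha_n}\big).
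\]
The upper limit of the right side as $n\to\infty$ tends to zero with $\delta$. By \eqref{eq:split}, this forces $\BP(E)=0$.

So if $\BP(E)>0$, then $P_-\zeta_p=0$ and $L_n^-=0$. Near $p$ we have $\phi\le C(|Y|^2+\dist(\cdot,S))$. Combining \eqref{eq:Y}, \eqref{eq:normal} and \eqref{eq:split} gives
\begin{equation}\label{eq:last}
x_n-p=L_n+o_{\BP}(\sqrt{\alpha_n})\qquad\text{on }E .
\end{equation}

\emph{Step 5: the average.} As in \cite{PJ}, divide \eqref{eq:rec} by $\alpha_k$ and sum:
\[
H\sum_{k<n}Y_k=\sum_{k<n}\frac{Y_k-Y_{k+1}}{\alpha_k}-\sum_{k<n}\big(\chi(x_k)\zeta_{k+1}+e_{k+1}+r_k\big).
\]
On $E$, the last sum is $\sum_{k=1}^n\zeta_k+o_{\BP}(\sqrt n)$, by \eqref{eq:mart}, \eqref{eq:window} and $\gamma>1/2$.

Summation by parts bounds the first sum on the right by
\[
C\Big(|Y_0|+n^\gamma|Y_n|+\sum_{1\le k<n}k^{\gamma-1}|Y_k|\Big).
\]
We have $|Y_n|=O_{\BP}(n^{-\gamma/2})$ by \eqref{eq:split}, and $\sum_{k<n}|Y_k|^2=O_{\BP}(n^{1-\gamma})$ by \eqref{eq:window}. The Cauchy--Schwarz inequality shows that the bound is $O_{\BP}(n^{\gamma/2})=o_{\BP}(\sqrt n)$. Finally, \eqref{eq:Y} and \eqref{eq:window} give $\sum_{k<n}|x_k-p-Y_k|=O_{\BP}(n^{1-\gamma})$. This proves \eqref{eq:influence}.

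It remains to condition on $E$. In \eqref{eq:influence} and \eqref{eq:last}, any fixed number of samples contributes negligibly to the leading term. The Gaussian limits of these terms therefore persist after conditioning on an event of positive probability in any $\CF_j$. Such events approximate $E$ in probability, which completes the proof. \qed

\subsection{Proof of Theorem \ref{th:const}}
The seminorm $\Av$ is unchanged by a shift of the index and satisfies the Cauchy--Schwarz inequality. The term $\beta^k|m_0|$ in \eqref{eq:M} tends to zero in $L^2$. Hence $\Av(\Lambda_k)$, and all the constants below, are bounded independently of the run.

\emph{Step 1: concentration.} By \eqref{eq:step} and Theorem~\ref{th:lyap},
\[
\BE V_{k+1}\le\BE V_k-\alpha\BE\phi(x_k)+C\alpha^2\BE\Lambda_k .
\]
Since $\BE|V_k|$ is bounded, averaging proves item 1. In particular, $\CZ$ is nonempty if $\alpha$ is small.

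Fix $p$ and put $\Delta_k=\chi(x_{k+1})-\chi(x_k)$. We have $|\Delta_k|\le C\alpha M_{k+1}$. Since $\chi$ is locally constant near $\CZ$, there is $c>0$ such that $\Delta_k=0$ whenever $\phi(x_k)\le c$ and $\alpha M_{k+1}\le c$. Thus, for every $b\le c/\alpha$,
\[
\Delta_k^2\le C\alpha^2\big(b^2\phi(x_k)+M_{k+1}^2\mathbf 1_{M_{k+1}>b}\big).
\]
The squares of the second term in \eqref{eq:M} are uniformly integrable, and for a finite sum they are bounded. Take $b=\alpha^{-1/4}$ in general, and a large constant $b$ for a finite sum. Together with \eqref{eq:omega} and item 1, this gives
\begin{equation}\label{eq:eta}
\Av(\Delta_k^2)\le\alpha^2\eta,\qquad\Av(\omega(x_k))\le\eta .
\end{equation}
Here $\eta=\eta(\alpha)\ge\alpha$ tends to zero with $\alpha$, and $\eta=C\alpha$ for a finite sum. We also have $\Av(r_k)\le C\alpha$.

\emph{Step 2: the coupling.} Take $\alpha$ so small that $I-\alpha H$ has norm at most $1-\lambda\alpha$ on the range of $P_+$. Then $\BE|L_k|^2\le C\alpha$.

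On the range of $P_-$, take conditional expectations in \eqref{eq:rec} and use Jensen's inequality:
\[
\BE|P_-Y_{k+1}|\ge(1+\lambda\alpha)\BE|P_-Y_k|-\alpha\BE|r_k| .
\]
Since $\BE|Y_k|$ is bounded, averaging gives $\Av(P_-Y_k)\le C\alpha$.

On the range of $P_+$, the difference $Q_k=P_+Y_k-\chi(x_k)L_k$ satisfies
\[
Q_{k+1}=(I-\alpha H)Q_k-\alpha P_+e_{k+1}-\alpha P_+r_k-\Delta_kL_{k+1}.
\]
Write $Q_k=Q_k'+Q_k''$, where $Q'$ starts at zero and is driven by the terms $e_{k+1}$ alone. Then
\begin{align*}
\BE|Q'_{k+1}|^2&\le(1-\lambda\alpha)\BE|Q_k'|^2+\alpha^2\BE\omega(x_k),\\
\BE|Q''_{k+1}|&\le(1-\lambda\alpha)\BE|Q_k''|+\alpha\BE|r_k|+\BE|\Delta_kL_{k+1}| .
\end{align*}
By \eqref{eq:eta}, $\Av(\Delta_kL_{k+1})\le C\alpha\sqrt{\alpha\eta}$. Averaging the two inequalities gives $\Av(Q_k)\le C\sqrt{\alpha\eta}$. Hence
\[
\Av\big(Y(x_k)-\chi(x_k)L_k\big)\le C\sqrt{\alpha\eta}.
\]

By \eqref{eq:Y} and the choice of $\chi$,
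\begin{equation}\label{eq:ind}
|\mathbf 1_{p_k=p}(x_k-p)-Y(x_k)|\le C\phi(x_k),\qquad|\mathbf 1_{p_k=p}-\chi(x_k)|\le\min(1,C\phi(x_k)).
\end{equation}
Item 1 and the Cauchy--Schwarz inequality now give $\Av(\mathbf 1_{p_k=p}(x_k-p-L_k))\le C\sqrt{\alpha\eta}$. Summing over $p$ proves item 2.

\emph{Step 3: decoupling the critical point from the fluctuation.} Let $\psi$ be $1$-Lipschitz and vanish at some point of $\CK$. By item 2 and \eqref{eq:ind},
\begin{equation}\label{eq:test}
\Av\Big(\psi(x_k)-\sum_p\chi_p(x_k)\psi(p+L_k^p)\Big)\le C\sqrt{\alpha\eta}.
\end{equation}
Let $\mathsf P$ be the transition operator of \eqref{eq:linear} on the range of $P_+$. Its invariant law $\nu_p$ is the law of
\[
L_\infty=-\alpha\sum_{j\ge0}(I-\alpha H)^jP_+\zeta_{j+1}.
\]
Put $\tilde\psi(u)=\psi(p+u)-\int\psi(p+\cdot)\,\rd\nu_p$. The operator $\mathsf P$ multiplies Lipschitz constants by at most $1-\lambda\alpha$. So the series $\Psi=\sum_{j\ge0}\mathsf P^j\tilde\psi$ converges, and
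\[
\Psi-\mathsf P\Psi=\tilde\psi,\qquad|\Psi(u)|\le\frac{|u|+C\sqrt\alpha}{\lambda\alpha}.
\]
Since $\chi(x_k)$ is $\CF_k$-measurable,
\[
\BE[\chi(x_k)\tilde\psi(L_k)]=\BE\big[\chi(x_k)\Psi(L_k)-\chi(x_{k+1})\Psi(L_{k+1})\big]+\BE[\Delta_k\Psi(L_{k+1})].
\]
The first term on the right telescopes. The second has long-run average at most $C\sqrt{\alpha\eta}$ in absolute value, by \eqref{eq:eta}.

Average along a subsequence that defines $\rho$, and set $q_p=\int\chi_p\,\rd\rho$. With \eqref{eq:test}, we obtain
\[
\Big|\int\psi\,\rd\rho-\sum_pq_p\int\psi(p+\cdot)\,\rd\nu_p\Big|\le C\sqrt{\alpha\eta},
\]
uniformly in $\psi$. By item 1, $0\le1-\sum_pq_p\le C\alpha$. We may therefore normalize the weights at a cost $O(\alpha)$.

\emph{Step 4: Gaussian approximation of the linear model.} Use an eigenbasis of $H$ on the range of $P_+$, with eigenvalues $\lambda_i$. The covariance of $L_\infty/\sqrt\alpha$ has entries
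\[
\frac{(\Sigma_p)_{ij}}{\lambda_i+\lambda_j-\alpha\lambda_i\lambda_j}=(\Gamma_p)_{ij}+O(\alpha).
\]
Lindeberg's theorem and the bound on second moments give $W_1(\nu_p,\CN(0,\alpha\Gamma_p))=o(\sqrt\alpha)$. This proves item 3 in general.

For a finite sum, we use the following case of the quantitative central limit theorem of Bonis \cite{Bonis}. Suppose that finitely many independent centered vectors in $\BR^r$ have norms at most $\tau$ and covariances summing to the identity. Then the law of their sum is within $C_r\tau$ of the standard Gaussian in $W_1$.

Let $T^0$ be the smallest $H$-invariant subspace containing $P_+\zeta_p$ almost surely. All the summands of $L_\infty/\sqrt\alpha$ lie in $T^0$ and have norm at most $C\sqrt\alpha$. The matrix $\Gamma_p$ is positive definite on $T^0$, since $\ip u{\Gamma_pu}=0$ forces $u\perp e^{-tH}P_+\zeta_p$ for all $t$. Apply the quoted bound on $T^0$ to the normalized partial sums, and pass to the limit. This gives $W_1(\nu_p,\CN(0,\alpha\Gamma_p))\le C\alpha$. Since $\sqrt{\alpha\eta}\le C\alpha$ for a finite sum, the proof is complete. \qed

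\end{document}
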